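\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[british]{babel}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\sd}{\bigtriangleup}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1}\par\smallskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\begin{frontmatter}

\title{Minimax estimation of the level sets of a distribution function:\\ the exact curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax exponents for estimating the unbounded level set $L(c)=\{F\ge c\}$ of a distribution function on $\R^d_+$, its probability, and the associated conditional tail expectation. The error on the set is the probability of the symmetric difference. Although $F$ is estimable at rate $n^{-1/2}$ in every dimension, the three problems suffer from a curse of dimensionality. For $\beta$-H\"older densities with tails of order $t^{-\tau}$, and without any margin or gradient condition, the rate for $L(c)$ is $n^{-\alpha/2}$, where
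$\alpha=\frac{\beta+1}{\beta+d}\,\frac{\tau}{\tau+\kappa}$ and $\kappa=\max\{d-2,\frac{(d-1)^2}{\beta+d}\}$.
The bounds match up to constants, except for a logarithm when $\beta(d-2)=1$. The curse persists under the gradient and Hessian conditions of the literature: up to logarithms, the parametric rate is then attainable if and only if $\beta\tau\ge d-2$, and otherwise the exponent is $\alpha=(\beta+1)\tau/(\tau+d-2)$. The empirical plug-in estimator, without truncation or smoothing, attains all these exponents. The upper bounds rest on sharp anti-concentration inequalities for $F(X)$.
\end{abstract}

\begin{keyword}
Level sets, multidimensional distribution function, minimax rates, Kendall distribution, conditional tail expectation.
\end{keyword}
\end{frontmatter}

\section*{Introduction}

We study the best possible rate for estimating, from $n$ independent copies of a random vector $X$ with distribution function $F$, the set
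$$L(c)=\{x\in\R^d_+:F(x)\ge c\},\qquad c\in(0,1).$$
In risk theory this set serves as a multivariate quantile region. Its probability is a value of the Kendall survival function, and the mean of $X$ on it is the multivariate conditional tail expectation (Cousin and Di Bernardino, 2014).

The plug-in estimator $\{F_n\ge c\}$ was analysed by Di Bernardino \emph{et al.} (2013) for $d=2$, and by Di Bernardino and Lalo\"e (2012) for general $d$. As $L(c)$ is unbounded, these authors intersect it with a cube $[0,T_n]^d$. They assume that, near the level $c$, the gradient of $F$ is bounded below and its Hessian is bounded above. Their rate deteriorates with $T_n$ and $d$, which they describe as a curse of dimensionality.

Related work covers the estimation of multivariate quantiles (Coblenz \emph{et al.}, 2018), rates for tail expectations (Di Bernardino \emph{et al.}, 2015; Armaut \emph{et al.}, 2022), and root-$n$ limit theorems when $F(X)$ has a continuous density and further regularity holds (Barbe \emph{et al.}, 1996; van der Vaart and Wellner, 2007; Di Bernardino and Prieur, 2014). To our knowledge, all these rates rest on a non-degeneracy condition at the level $c$, and none comes with a lower bound. It was therefore unclear whether the curse belongs to the problem, to the truncation or to the proof. After all, $F$ itself is estimable at rate $n^{-1/2}$ in every dimension.

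We show that it belongs to the problem, and we compute it. The error on $L(c)$ is measured by the probability of the symmetric difference. This criterion is finite without truncation, and it is the one that controls tail expectations. First, we remove the non-degeneracy condition altogether: a distribution function satisfies a margin inequality \emph{automatically} (Theorem \ref{margin}), and this inequality gives the minimax rates (Theorem \ref{main}). Second, we find the minimax exponent under the hypotheses of Di Bernardino and Lalo\"e (2012), imposed with uniform constants (Theorem \ref{regular}). In that model there is no curse for $d=2$, while for $d\ge3$ non-compactness creates one that no estimator can avoid. Finally, we give a version free of the marginal scales: over bounded copula densities, the minimax rate is $n^{-1/(2d)}$ (Theorem \ref{copula}).

Two tools are borrowed. The passage from a margin condition to a plug-in rate is classical (Polonik, 1995; Audibert and Tsybakov, 2007; Rigollet and Vert, 2009). In those papers the margin exponent is assumed, whereas here it has to be found. Lemma \ref{sublevel} is a version for monotone functions of the sublevel set estimates of Carbery \emph{et al.} (1999), and uses their induction on successive derivatives.

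Section \ref{notation} describes the models. Section \ref{secmargin} states the margin inequality, and Sections \ref{secmain} and \ref{secregular} give the minimax rates. Changes of scale are treated in Section \ref{secscale}. All proofs are in Section \ref{proofs}.

\section{Notation and preliminaries}\label{notation}

Fix $d\ge2$ and $c\in(0,1)$. We write $|x|=\max_j|x_j|$, order vectors coordinatewise, and denote by $\lambda$ the Lebesgue measure in any dimension. The vector $X=(X_1,\dots,X_d)$ has law $P$ on $\R^d_+$. Let $F_n$ be the empirical distribution function of an i.i.d.\ sample $X^1,\dots,X^n$ from $P$, with $n\ge2$. The targets are
$$L(c),\qquad p(c)=P(L(c)),\qquad e(c)=\E[X\mid X\in L(c)].$$
Their plug-in estimators are, with $0/0=0$,
$$L_n(c)=\{F_n\ge c\},\qquad p_n(c)=\frac1n\sum_{i=1}^n1_{\{X^i\in L_n(c)\}},\qquad e_n(c)=\frac1{n\,p_n(c)}\sum_{i=1}^nX^i\,1_{\{X^i\in L_n(c)\}}.$$

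Given $\beta\ge0$, $\tau\in(0,\infty]$ and $M\ge1$, consider the following assumptions.
\begin{itemize}
\item[$\mathbf{S}$:] $P$ has a density $f\le M$. If $\beta>0$, then $f$ is $k=\lceil\beta\rceil-1$ times continuously differentiable on $(0,\infty)^d$, and its derivatives of order $k$ are $(\beta-k)$-H\"older with constant $M$.
\item[$\mathbf{T}$:] $\Pbb(|X|>t)\le(M/t)^\tau$ for $t>M$. For $\tau=\infty$ this means that $|X|\le M$.
\item[$\mathbf{G}$:] $F$ is twice differentiable on $(0,\infty)^d$. At each point of $(0,\infty)^d$ within distance $1/M$ of $\{|F-c|\le1/M\}$, we have $\|\nabla F\|\ge1/M$ and $\|\nabla^2F\|\le M$ (Euclidean and operator norms).
\end{itemize}
Assumption $\mathbf G$ is the condition $m^{\triangledown}>0$, $M_H<\infty$ of Di Bernardino and Lalo\"e (2012), with uniform constants. Let $\cP$ be the class of laws satisfying $\mathbf S$ and $\mathbf T$, and $\cP^*$ the subclass also satisfying $\mathbf G$. Both classes increase with $M$.

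For a class $\mathcal Q$, the minimax risks are
$$\cR^L_n(\mathcal Q)=\inf_{\hat L}\sup_{P\in\mathcal Q}\E\,P(\hat L\sd L(c)),\qquad
\cR^p_n(\mathcal Q)=\inf_{\hat p}\sup_{P\in\mathcal Q}\E|\hat p-p(c)|,$$
$$\cR^e_n(\mathcal Q)=\inf_{\hat e}\ \sup_{P\in\mathcal Q,\ p(c)\ge1/M}\E|\hat e-e(c)|,$$
where the infima run over all estimators. Put
$$\gamma=\frac{\beta+1}{\beta+d},\qquad\kappa=\max\Big\{d-2,\ \frac{(d-1)^2}{\beta+d}\Big\},\qquad\alpha=\frac{\gamma\,\tau}{\tau+\kappa},$$
with $\alpha=\gamma$ when $\tau=\infty$. The two expressions in $\kappa$ agree when $\beta(d-2)=1$. We set $\iota=1$ if $\beta(d-2)=1$ and $\tau<\infty$, and $\iota=0$ otherwise.

Constants $C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on the fixed parameters ($d,c,\beta,\tau,M$, and $\delta,q$ below).

\section{An automatic margin inequality}\label{secmargin}

In dimension one, $F(X)$ is uniform whenever $F$ is continuous. In higher dimension its law, the Kendall distribution, can even be a point mass. The next result says how much uniformity remains under $\mathbf S$ and $\mathbf T$.

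\begin{Theorem}\label{margin}
Let $\delta\in(0,1/2)$ and $P\in\cP$. Let $A\subset[\delta,1-\delta]$ be a Borel set with $\lambda(A)\le\eps$, where $0<\eps\le1/2$. Then, for all $T\ge2$,
\begin{equation}\label{trunc}
\Pbb\big(F(X)\in A,\ |X|\le T\big)\le C\,\eps^\gamma\,T^\kappa(\log T)^\iota .
\end{equation}
Consequently,
\begin{equation}\label{untrunc}
\Pbb\big(F(X)\in A\big)\le C\,\eps^\alpha\big(\log(1/\eps)\big)^\iota .
\end{equation}
\end{Theorem}

No lower bound on $f$ or on $\nabla F$ is required. By Theorem \ref{main} below, the exponent $\alpha$ cannot be increased.

The exponent $\gamma$ has a geometric meaning. A layer of thickness $h$ around a hyperplane $\sum_jx_j=\text{const}$ can carry a density of order $h^\beta$, hence a mass $h^{\beta+1}$. Each of its points dominates only a mass $h^{\beta+d}$ of the layer. So $F$ may vary by as little as $h^{\beta+d}$ on a set of probability $h^{\beta+1}$. The two values of $\kappa$ come from two different slopes of such a layer in the box $[0,1]\times[0,T]^{d-1}$.

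\section{Minimax rates without a gradient condition}\label{secmain}

\begin{Theorem}\label{main}
Let $\beta\ge0$ and $\tau\in(0,\infty]$.
\begin{enumerate}
\item For all $P\in\cP$,
$$\E\,P(L_n(c)\sd L(c))+\E|p_n(c)-p(c)|\le C\,n^{-\alpha/2}(\log n)^\iota.$$
If moreover $\tau>1$ and $p(c)\ge1/M$, then $\E|e_n(c)-e(c)|\le C\,n^{-\frac\alpha2(1-\frac1\tau)}(\log n)^\iota$.
\item For $M$ large enough and all large $n$,
$$\min\{\cR_n^L(\cP),\cR_n^p(\cP)\}\ge C^{-1}n^{-\alpha/2},\qquad\text{and, if }\tau>1,\qquad\cR_n^e(\cP)\ge C^{-1}n^{-\frac\alpha2(1-\frac1\tau)}.$$
\end{enumerate}
\end{Theorem}

The plug-in estimators use none of $\beta,\tau,M$, so they are adaptive. A factor such as $1-1/\tau$ already appears in the upper bounds of Di Bernardino \emph{et al.} (2015) and Armaut \emph{et al.} (2022), through H\"older's inequality. Over $\cP$ it turns out to be necessary.

As $\beta\to\infty$, $\alpha$ increases to $\tau/(\tau+d-2)$. Thus smoothness restores the parametric exponent in the limit when $d=2$. When $d\ge3$ and $\tau<\infty$, no amount of smoothness does.

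\begin{remark}{\rm
Intersecting $L_n(c)$ with $[0,T_n]^d$ adds at most $(M/T_n)^\tau$ to the loss. For $\tau<\infty$, every choice $T_n\ge n^{\alpha/(2\tau)}$ therefore keeps the rate, and large $T_n$ is not penalised.}
\end{remark}

\begin{remark}{\rm
The curse concerns a prescribed level. On average over the levels one always has
$$\int_0^1\E\,P(L_n(c)\sd L(c))\,\rmd c=\E\int|F_n-F|\,\rmd P\le n^{-1/2}.$$}
\end{remark}

\section{Minimax rates under the gradient and Hessian conditions}\label{secregular}

Under $\mathbf G$, the part of $\{|F-c|\le t\}$ in a fixed cube has volume $O(t)$. For compactly supported laws with a bounded density, the rate is then $n^{-1/2}$. Any curse in $\cP^*$ must therefore come from non-compactness. Let $\tau<\infty$ and
$$\alpha^*=\min\Big\{1,\ \frac{(\beta+1)\,\tau}{\tau+d-2}\Big\}.$$
Note that $\alpha^*<1$ exactly when $\beta\tau<d-2$.

\begin{Proposition}\label{marginstar}
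For $P\in\cP^*$ and $0<t\le1/2$, we have $\Pbb(|F(X)-c|\le t)\le C\,t^{\alpha^*}(\log(1/t))^d$.
\end{Proposition}

\begin{Theorem}\label{regular}
Let $\beta\ge0$ and $0<\tau<\infty$.
\begin{enumerate}
\item For all $P\in\cP^*$, the bounds in part 1 of Theorem \ref{main} hold with $(\alpha^*,d)$ in place of $(\alpha,\iota)$.
\item Assume that $\beta\tau<d-2$. For $M$ large enough and all large $n$,
$$\min\{\cR_n^L(\cP^*),\cR_n^p(\cP^*)\}\ge C^{-1}n^{-\alpha^*/2},\qquad\text{and, if }\tau>1,\qquad\cR_n^e(\cP^*)\ge C^{-1}n^{-\frac{\alpha^*}2(1-\frac1\tau)}.$$
\end{enumerate}
In particular, for $M$ large, $L(c)$ and $p(c)$ are estimable over $\cP^*$ at the parametric rate, up to logarithmic factors, if and only if $\beta\tau\ge d-2$.
\end{Theorem}

\begin{Example}[Bounded densities]{\rm
Take $\beta=0$. For compactly supported laws, the minimax rate for $L(c)$ over $\cP$ is $n^{-1/(2d)}$. For $\tau=2$ it is $n^{-1/(d^2+1)}$ over $\cP$, and $n^{-1/d}$ up to logarithms over $\cP^*$ when $d\ge3$.}
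\end{Example}

\section{About changes of scale}\label{secscale}

Di Bernardino and Lalo\"e (2012) track the effect of the map $X\mapsto aX$ on their bounds. Our losses for $L(c)$ and $p(c)$ are invariant under any increasing homeomorphisms of the coordinates. It is thus natural to put assumptions on the copula alone.

For $q\in(1,\infty]$, let $\mathcal C_q$ be the class of laws on $\R_+^d$ with continuous margins whose copula has a density of $L^q$ norm at most $M$. Put $\alpha_q=(q-1)/(dq-1)$ and $\alpha_\infty=1/d$.

\begin{Theorem}\label{copula}
For $P\in\mathcal C_q$ and every Borel set $A\subset[0,1]$, we have $\Pbb(F(X)\in A)\le C\lambda(A)^{\alpha_q}$. For $M$ large enough and all large $n$,
$$\cR_n^L(\mathcal C_q)\asymp\cR_n^p(\mathcal C_q)\asymp n^{-\alpha_q/2},$$
and the plug-in estimators attain this rate.
\end{Theorem}

\section*{Conclusion}

The curse of dimensionality for level sets of a distribution function is intrinsic, and it has two sources. Mass may sit in thin layers of nearly incomparable points, and such layers may extend far along the unbounded level surface. The second effect survives the usual regularity assumptions whenever $d>2+\beta\tau$. We have not determined the exact logarithmic factors in Theorem \ref{regular}, or in Theorem \ref{main} when $\iota=1$. The optimal rate for $e(c)$ over $\cP^*$ when $\beta\tau\ge d-2$ also remains open.

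\section{Proofs}\label{proofs}

We begin with three lemmas.

\begin{Lemma}\label{sublevel}
Let $g\ge0$ be integrable on $Q=\prod_{j=1}^m[0,T_j]$, and let $G(x)=\int_{[0,x]}g$. If $\lambda(A)\le\eps$ and $\eps,\eta>0$, then
$$\lambda\{x\in Q:G(x)\in A,\ g(x)\ge\eta\}\le m\,\lambda(Q)^{1-1/m}(\eps/\eta)^{1/m}.$$
\end{Lemma}

\noindent\emph{Proof.} By rescaling the coordinates we may take $Q=[0,1]^m$. Let $G_k(x)$ be the integral of $g(x_1,\dots,x_k,\cdot)$ over $\prod_{j>k}[0,x_j]$, so that $G_0=G$ and $G_m=g$. On almost every line in direction $k$, the function $G_{k-1}$ is nondecreasing and absolutely continuous, with derivative $G_k$. A change of variable gives, for every Borel set $B$,
$$\int_Q1_B(G_{k-1})\,G_k\le\lambda(B).$$
Put $\rho=(\eps/\eta)^{1/m}$, $A_0=A$, and $A_k=[0,\eta\rho^{m-k})$ for $k\ge1$. Then $\lambda(A_k)\le\eta\rho^{m-k}$ for all $k\geq0$. If $G_0(x)\in A_0$ and $G_m(x)\notin A_m$, there is a $k$ with $G_{k-1}(x)\in A_{k-1}$ and $G_k(x)\ge\eta\rho^{m-k}$. For each $k$, the set of such $x$ has measure at most $\lambda(A_{k-1})/(\eta\rho^{m-k})\le\rho$. $\square$

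\begin{Lemma}\label{local}
Let $P\in\cP$.
\begin{enumerate}
\item For $\delta\in(0,1/2)$ there are constants $0<s<b$ such that $\delta\le F(x)\le1-\delta$ implies $s\le\min_jx_j\le b$.
\item Let $K\subset\{1,\dots,d\}$ be nonempty and $0<h<\min_jx_j$. Let $\bar f_{K,h}(x)$ be the average of $f(y)$ over $y_j\in[x_j-h,x_j]$, $j\in K$, the other coordinates being those of $x$. Then
$$f(x)\le C\big(\bar f_{K,h}(x)+h^\beta\big).$$
\end{enumerate}
\end{Lemma}

\noindent\emph{Proof.} Choose $b>M$ with $(M/b)^\tau\le\delta/2$, and $s=\delta/(4Mb^{d-1})$. If $\min_jx_j>b$, then $F(x)\ge1-\delta/2$. If $\min_jx_j<s$, then $F(x)\le Msb^{d-1}+\delta/2<\delta$.

The second claim is trivial for $\beta=0$. Otherwise let $\pi$ be the Taylor polynomial of $f$ at $x$, of degree $\lceil\beta\rceil-1$. On the cube defining the average, $|\pi|\le f+Ch^\beta$, because $f\ge0$. By scaling and the equivalence of norms on polynomials of bounded degree, $f(x)=\pi(x)$ is at most $C$ times the average of $|\pi|$ on this cube. $\square$

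\begin{Lemma}\label{plugin}
Suppose that $\omega(t):=\Pbb(|F(X)-c|\le t)\le C_0\,t^\nu\log^k(2+1/t)$ for all $t>0$, where $0<\nu\le1$ and $k\ge0$. Then
$$\E\,P(L_n(c)\sd L(c))+\E|p_n(c)-p(c)|\le Cn^{-\nu/2}(\log n)^k.$$
If also $\mathbf T$ holds with $\tau>1$, and $p(c)\ge1/M$, then $\E|e_n(c)-e(c)|\le Cn^{-\frac\nu2(1-\frac1\tau)}(\log n)^k$. Here $C$ may also depend on $C_0,\nu,k$.
\end{Lemma}

\noindent\emph{Proof.} We omit $c$ from the notation. If $x\in L_n\sd L$, then $|F_n(x)-F(x)|\ge|F(x)-c|$. Deleting one observation changes $F_n$ by at most $1/n$. Hoeffding's inequality therefore bounds both $\Pbb(x\in L_n\sd L)$ and $\Pbb(X^1\in L_n\sd L\mid X^1=x)$ by $4e^{-n(F(x)-c)^2/2}$. Moreover,
\begin{equation}\label{layer}
\int e^{-n(F-c)^2/2}\,\rmd P=\int_0^\infty\omega(z/\sqrt n)\,ze^{-z^2/2}\,\rmd z\le Cn^{-\nu/2}(\log n)^k.
\end{equation}
Since $\E|p_n-p|\le\Pbb(X^1\in L_n\sd L)+n^{-1/2}$, the first claim follows.

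Under $\mathbf T$, for every Borel set $B$,
$$\int_B|x|\,\rmd P\le\int_0^\infty\min\{P(B),\Pbb(|X|>t)\}\,\rmd t\le CP(B)^{1-1/\tau}.$$
So \eqref{layer} holds for the measure $|x|\,\rmd P$, with $\nu(1-1/\tau)$ in place of $\nu$. Put $r=2\tau/(\tau+1)$, with $r=2$ if $\tau=\infty$. Then $1<r\le2$ and $\E|X|^r\le C$. Independent centred variables satisfy $\E|\sum_i\xi_i|^r\le2\sum_i\E|\xi_i|^r$ (von Bahr and Esseen, 1965). Hence the sample mean of $X1_L(X)$ has expected error at most $Cn^{-(1-1/r)}=Cn^{-(1-1/\tau)/2}$. Altogether,
$$\E|p_ne_n-pe|\le Cn^{-\frac\nu2(1-\frac1\tau)}(\log n)^k.$$
On $\Omega=\{p_n\ge1/(2M)\}$ we have $|e_n-e|\le2M(|p_ne_n-pe|+|e|\,|p_n-p|)$, and $|e|\le C$.

It remains to treat $\Omega^c$. Fix a constant $t_1>0$ with $\omega(t_1)\le1/(4M)$, so that $P(F\ge c+t_1)\ge3/(4M)$. When $\|F_n-F\|_\infty\le t_1$, the set $L_n$ contains $\{F\ge c+t_1\}$. Hoeffding's inequality and the bound $\Pbb(\|F_n-F\|_\infty>t)\le C_de^{-nt^2}$ of Kiefer (1961) give $\Pbb(\Omega^c)\le Ce^{-n/C}$. As $|e_n|\le\sum_i|X^i|$, H\"older's inequality shows that $\Omega^c$ contributes at most $Cn\,\Pbb(\Omega^c)^{1-1/r}$, which is negligible. $\square$

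\proofof{Theorem \ref{margin}}

By Lemma \ref{local} and symmetry in the coordinates, it suffices to bound $P(E)$, where
$$E=\{x\in[0,b]\times[0,T]^{d-1}:F(x)\in A\}.$$
Let $v(\eta)=\lambda(E\cap\{f\ge\eta\})$, so that $P(E)=\int_0^Mv(\eta)\,\rmd\eta$. Lemma \ref{sublevel} with $m=d$ gives
\begin{equation}\label{v1}
v(\eta)\le C\,T^{(d-1)^2/d}(\eps/\eta)^{1/d}.
\end{equation}
For $\beta=0$, integrating this bound proves \eqref{trunc}.

Let $\beta>0$. For a proper subset $J$ of $\{1,\dots,d\}$, let $F_J(x)$ be the integral of $f$ over $y_j\in[0,x_j]$, $j\notin J$, the coordinates in $J$ being those of $x$. Apply Lemma \ref{local} with $K=J^c$ and $h=\vartheta f(x)^{1/\beta}$. If the constant $\vartheta$ is small, then $h<s$ and the term $Ch^\beta$ is at most $f(x)/2$. Hence
$$F_J\ge C^{-1}f^{\,1+(d-|J|)/\beta}\quad\text{on }E.$$
When the coordinates outside $J$ are fixed, $F$ is the indefinite integral of $F_J$. We apply Lemma \ref{sublevel} to these sections, first with $J=\{2,\dots,d\}$ and then with $J=\{2\}$. Integrating over the fixed coordinates gives
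$$v(h^\beta)\le C\,T^{d-2}\big(\eps/h^{\beta+1}\big)^{1/(d-1)},\qquad v(h^\beta)\le C\,T^{d-2}\,\eps/h^{\beta+d-1}.$$
Together with \eqref{v1}, this yields $h^\beta v(h^\beta)\le C\min\{u_1,u_2,u_3\}(h)$, where
$$u_1=T^{\frac{(d-1)^2}d}\eps^{\frac1d}h^{\frac{\beta(d-1)}d},\qquad u_2=T^{d-2}\eps^{\frac1{d-1}}h^{\frac{\beta(d-2)-1}{d-1}},\qquad u_3=T^{d-2}\eps\,h^{-(d-1)}.$$
At $h_1=(\eps/T^{d-1})^{1/(\beta+d)}$ and $h_2=\eps^{1/(\beta+d)}$ we have
$$u_1(h_1)=u_2(h_1)=\eps^\gamma T^{\frac{(d-1)^2}{\beta+d}},\qquad u_2(h_2)=u_3(h_2)=\eps^\gamma T^{d-2}.$$
Now $P(E)=\beta\int_0^\infty h^\beta v(h^\beta)\,\rmd h/h$. Use $u_1$ on $(0,h_1)$, $u_2$ on $(h_1,h_2)$ and $u_3$ on $(h_2,\infty)$. Each integral is at most $C\eps^\gamma T^\kappa$, unless $\beta(d-2)=1$. In that case $u_2$ is constant, and the middle integral has the extra factor $\log(h_2/h_1)\le C\log T$. For $\tau=\infty$ this factor is bounded, since we may assume $T\le2M$. This proves \eqref{trunc}.

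For \eqref{untrunc}, take $T=2M\eps^{-\alpha/\tau}$ and add $\Pbb(|X|>T)\le\eps^\alpha$. $\square$

\proofof{Proposition \ref{marginstar}}

Write $\Sigma_t=\{|F-c|\le t\}$. We may assume that $t$ is small and that $1/M<\delta:=\min(c,1-c)/2$. Let $s,b$ be given by Lemma \ref{local}.

By symmetry, it is enough to consider the points of $\Sigma_t$ with $x_1\le\dots\le x_d$. They satisfy $x_1\in[s,b]$. Those with $x_d>t^{-1/\tau}$ have probability at most $Ct$. The others are covered by $O(\log^{d-1}(1/t))$ boxes $[s,b]\times Q$, where
$$Q=\prod_{j=2}^d(T_j/2,T_j],\qquad s\le T_2\le\dots\le T_d,$$
and the $T_j$ are powers of two. It suffices to show, for each box, that
\begin{equation}\label{goal}
P\big(\Sigma_t\cap([s,b]\times Q)\big)\le C\,t^{\alpha^*}\log(1/t).
\end{equation}
Put $Q^*=\prod_{j\ge2}(T_j/4,T_j]$, $V=T_2\cdots T_d$ and $D_j=T_j^{-\tau}$. Then $\Pbb(X_j>T_j/4)\le CD_j$, and $D_d\le\dots\le D_2\le C$.

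\medskip\noindent\emph{Step 1: consequences of $\mathbf G$.} For $h\le1/M$, the set $\Sigma_h$ is the union over $j$ of
$$\Sigma_h^j=\Sigma_h\cap\{\partial_jF\ge1/(M\sqrt d)\}.$$
By monotonicity of $F$,
\begin{equation}\label{line}
\text{each line in direction $j$ meets $\Sigma^j_h$ in a set of length at most $Ch$.}
\end{equation}
Taylor's formula along a segment of length $h\le1/M$ in direction $j$ gives
\begin{equation}\label{taylor}
\partial_jF(x)\le h^{-1}\,\Pbb(X_j>x_j)+Mh,\qquad x\in\Sigma_{1/M}.
\end{equation}
So $\nabla F$ is bounded on $\Sigma_{1/M}$. We can also choose a constant $T_*$ such that $\Pbb(|X|>T_*/4)\le1/(4M)$, and such that $\partial_jF\le1/(2M\sqrt d)$ on $\Sigma_{1/M}\cap\{x_j\ge T_*/4\}$.

\medskip\noindent\emph{Step 2: a bound that does not use the smoothness of $f$.} For $h\le1/(4M)$, let $\mu(h)=P(\Sigma_h\cap([0,b]\times Q^*))$. We claim that
\begin{equation}\label{claim}
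\mu(h)\le C\big(h\log(1/h)+V^{-\tau/(d-2)}\big),
\end{equation}
the last term being absent when $d=2$.

Suppose first that $T_2\le T_*$. For $d=2$, the claim follows from \eqref{line} and $f\le M$. For $d\ge3$, it follows from $\mu(h)\le CD_d$ and $V\le CT_d^{d-2}$.

Suppose now that $T_2>T_*$. Let $F_1$ be the distribution function of $X_1$, and let $I$ be the compact interval $\{|F_1-c|\le1/(2M)\}$. For $u\in\overline{Q^*}$ we have $0\le F_1(x_1)-F(x_1,u)\le1/(4M)$. Hence
$$\Sigma_h\cap(\R_+\times Q^*)\subset I\times\overline{Q^*}\subset\Sigma_{1/M}.$$
By Step 1, $\partial_1F\ge1/(2M)$ on $I\times\overline{Q^*}$. For $u\in Q^*$, there is thus a unique $\xi(u)\in I$ with $F(\xi(u),u)=c$.

Let $B=\prod_{j\ge2}B_j\subset Q^*$ be a product of intervals. Choose $u_B\in B$, and put
$$w_B=\sum_{j\ge2}\Pbb(X_j\in B_j),\qquad m_B=P(\R_+\times B),\qquad\phi_B(x_1)=\frac{\rmd}{\rmd x_1}P([0,x_1]\times B).$$
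Moving $u$ within $B$ changes $F(x_1,u)$ by at most $w_B$. So $\xi$ varies by at most $2Mw_B$ on $B$, and
\begin{equation}\label{cell}
P\big(\Sigma_h\cap(\R_+\times B)\big)\le\int_I\phi_B(x_1)\,1_{\{|x_1-\xi(u_B)|\le2M(h+w_B)\}}\,\rmd x_1.
\end{equation}
The function $\phi_B\ge0$ is a signed sum of $2^{d-1}$ sections of $\partial_1F$. It is therefore $C$-Lipschitz on $I+[0,1/M]$. Integrating it over intervals of length $\sqrt{m_B}/M$ shows that
\begin{equation}\label{sqrt}
\sup_I\phi_B\le C\sqrt{m_B}.
\end{equation}

\emph{Case $d\ge4$.} If $h\ge D_3$, then $\mu(h)\le CD_d\le Ch$. Otherwise, cut $Q^*$ along the coordinate $x_2$ into $N\le CD_2/D_3$ boxes with $w_B\le CD_3$. Since $\sum_Bm_B\le CD_d$, the bounds \eqref{cell}, \eqref{sqrt} and the Cauchy--Schwarz inequality give
$$\mu(h)\le CD_3\sqrt{ND_d}\le C\sqrt{D_2D_3D_d}.$$
Take the geometric mean of this bound, with weight $2/(d-2)$, and the bound $\mu(h)\le CD_d$. We get
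$$\mu(h)\le C\big(D_2D_3D_d^{d-3}\big)^{1/(d-2)}\le CV^{-\tau/(d-2)}.$$

\emph{Case $d\le3$.} We define nested partitions $\cB_k$ of $Q^*$, starting from $\cB_0=\{Q^*\}$. To obtain $\cB_k$, cut every side $B_j$ with $\Pbb(X_j\in B_j)>2^{-k}$ into two intervals of equal probability. Then $w_B\le2^{1-k}$ for $B\in\cB_k$, and $\#\cB_k\le\prod_{j\ge2}(1+C2^kD_j)$.

Let $\sigma_k=\sum_{B\in\cB_k}\phi_B(\xi(u_B))$. By \eqref{sqrt}, $\sigma_0\le C$. Since $\phi_B$ is additive in $B$ and Lipschitz in $x_1$, we have $|\sigma_k-\sigma_{k-1}|\le C2^{-k}\,\#\cB_k$. With $K=\lceil\log_2(1/h)\rceil$, inequality \eqref{cell} now gives
$$\mu(h)\le Ch\big(\sigma_K+h\,\#\cB_K\big)\le Ch\sum_{k=0}^K2^{-k}\,\#\cB_k.$$
The $k$th term of the sum is at most $C$ if $d=2$, and at most $C(1+2^kD_2D_3)$ if $d=3$. This completes the proof of \eqref{claim}. For $d=2$, it also proves \eqref{goal}.

\medskip\noindent\emph{Step 3: using the smoothness of $f$.} Let $d\ge3$, and put
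$$\nu=\frac{(\beta+1)\tau}{\tau+d-2},\qquad R=V^{1/(d-2)},\qquad h=\vartheta R^{-\tau/\nu},$$
where $\vartheta$ is a small constant. As $R$ is bounded below, $h$ is as small as we wish. Moreover $R^{-\tau}\asymp h^\nu$ and $h^\beta V\asymp h^{\nu-1}$. If $h<t$, then \eqref{goal} follows from \eqref{claim} applied at $t$.

Let $h\ge t$ and $x\in\Sigma_t^j\cap([s,b]\times Q)$. Consider the segment of length $h$ that ends at $x$ in direction $j$. By \eqref{taylor} and the Hessian bound, it lies in $\Sigma_{C_1h}\cap([0,b]\times Q^*)$, where $C_1$ does not depend on $\vartheta$. Integrate the inequality $f\le C(\bar f_{\{j\},h}+h^\beta)$ of Lemma \ref{local} over these points $x$, line by line. By \eqref{line} and \eqref{claim},
$$P\big(\Sigma^j_t\cap([s,b]\times Q)\big)\le C\,\frac th\,\mu(C_1h)+C\,t\,h^\beta V\le C\,t\big(h^{\nu-1}+\log(1/t)\big).$$
Since $t\le h\le1$, we have $th^{\nu-1}\le t^{\alpha^*}$. Summing over $j$ gives \eqref{goal}. $\square$

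\proofof{Theorems \ref{main} and \ref{regular}}

The upper bounds follow from Lemma \ref{plugin}, combined with Theorem \ref{margin} or Proposition \ref{marginstar}.

For the lower bounds, put $\eps=n^{-1/2}$. We build two laws $P_+$ and $P_-$ that cannot be told apart, and a thin layer that lies inside the level set of the first and outside that of the second. A parameter $\theta$ equals $0$ for the class $\cP$ and $1$ for the class $\cP^*$. In Steps 1--3, constants do not depend on $M$.

\medskip\noindent\emph{Step 1: the ingredients.} Let $\ell=\min(c,1-c)/2$. Choose a $C^\infty$ distribution function $H$ on $\R$ with $H(0)=0$, $H(1)=1$ and
$$H(y)=c+\theta(y-c)\quad\text{for }|y-c|\le\ell,$$
and with $H'>0$ on the rest of $(0,1)$. Choose $\Phi\in C_c^\infty(0,1)$ with $0\le\Phi\le1$ and $\Phi=1$ on a neighbourhood of $[c-\ell,c+\ell]$. Then $|\Phi'|\le CH'$. For small $|t|$, the function $H_t=H+t\Phi$ is thus a distribution function with $H_t'\ge H'/2$.

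Fix also three smooth functions:
\begin{itemize}
\item $\psi\in C_c^\infty(-1,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$;
\item $\chi\in C_c^\infty(\frac12,4)$, with $\chi\ge0$ and $\chi=1$ on $[1,3]$;
\item a probability density $\varphi\in C_c^\infty(0,c-\ell)$.
\end{itemize}
Given $h\in(0,\ell/4]$, and $T_j\ge2$, $S_j\ge1$ for $j\ge2$, define
\begin{align*}
\Lambda(x)&=x_1-c+\sum_{j\ge2}\frac{x_j-2T_j}{S_j},\\
g(x)&=h^\beta\,\psi\Big(\frac{\Lambda(x)}h\Big)\,\psi\Big(\frac{x_1-c}\ell\Big)\prod_{j\ge2}\psi\Big(\frac{x_j}{T_j}-2\Big),\\
g_1(x)&=\sum_{j\ge2}\frac1{S_j}\,\chi\Big(\frac{x_j}{T_j}\Big)\prod_{i\ne j}\varphi(x_i).
\end{align*}
The layer is $B=\{g>0\}$. The role of $g_1$ is to tilt the level surface so that it follows $B$. Put $a=\int g$ and $G(x)=\int_{[0,x]}g$. Let $P_t$ be the law with density
$$Z^{-1}\Big(H_t'(x_1)\prod_{j\ge2}H'(x_j)+g(x)+\theta g_1(x)\Big),\qquad Z=1+a+\theta\int g_1,$$
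and let $F_t$ be its distribution function.

Write $\rho_j=T_j/S_j$. On $B$ we have $|x_1-c|\le\ell$ and $x_j\in[T_j,3T_j]$ for $j\ge2$. Direct integration then gives
\begin{equation}\label{onB}
Z\,(F_t-c)=t-t_0+\theta\Lambda+G\quad\text{on }B,\qquad t_0=c(Z-1)-\theta\sum_{j\ge2}\rho_j\int_0^2\chi.
\end{equation}
Since $|\Lambda|\le h$ on $B$, we also have
\begin{equation}\label{thin}
x,y\in B,\ y\le x\quad\Longrightarrow\quad x_1-y_1\le2h\ \text{ and }\ x_j-y_j\le2hS_j\ \ (j\ge2).
\end{equation}

The derivatives of $g$ of order $k$ are $O(h^{\beta-k})$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, their increments are therefore at most
$$C\min\{h^{\beta-k},\,h^{\beta-k-1}|x-y|\}\le C|x-y|^{\beta-k}.$$
The other terms of the density have uniformly bounded derivatives of each order. So $P_t$ satisfies $\mathbf S$ when $M$ is large.

\medskip\noindent\emph{Step 2: parameters for $\cP$ $(\theta=0)$.} Take $T_j=T=2\eps^{-\alpha/\tau}$ and $S_j=S$, where $S=T$ if $\beta(d-2)\le1$ and $S=1$ otherwise. Take $h=(\eps/S^{d-1})^{1/(\beta+d)}$.

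On $B$ we have $|\sum_{j\ge2}(x_j-2T)|\le2\ell S$. Conversely, $g=h^\beta$ as soon as $|\Lambda|\le h/2$, $|\sum_{j\ge2}(x_j-2T)|\le\ell S/4$ and $|x_j-2T|\le T/2$ for all $j\ge2$. Therefore
$$a\asymp h^{\beta+1}S\,T^{d-2}=\eps^\gamma T^\kappa\asymp\eps^\alpha.$$
By \eqref{thin}, $G\le2^dh^{\beta+d}S^{d-1}=2^d\eps$ on $B$.

The law $P_t$ is supported by $[0,3T]^d$. If $\tau<\infty$, its mass outside $[0,1]^d$ is $O(T^{-\tau})$. If $\tau=\infty$, then $T=2$. In both cases $\mathbf T$ holds for $M$ large. Note also that $Z\to1$ and $t_0\to0$.

\medskip\noindent\emph{Step 3: parameters for $\cP^*$ $(\theta=1)$.} Here $\beta\tau<d-2$, so $d\ge3$. Take
$$h=\eps,\qquad T_2=2,\qquad T_j=T=2\eps^{-\alpha^*/\tau},\quad S_j=T^{\tau+1}\quad(j\ge3),$$
and let $S_2$ be a large constant. Then $\rho_2$ is a small constant, and $\rho_j=T^{-\tau}$ for $j\ge3$. For $n$ large we have $h+\sum_j\rho_j\le\ell/2$, so the factor $\psi((x_1-c)/\ell)$ can be dropped from $g$. It follows that
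$$a\asymp\eps^{\beta+1}T^{d-2}\asymp T^{-\tau}\asymp\eps^{\alpha^*},$$
and that $g/a$ is the density of
$$\Big(c+hW_1-\sum_{j\ge2}\rho_jW_j,\ (2+W_2)T_2,\ \dots,\ (2+W_d)T_d\Big),$$
where the $W_j$ are independent with density $\bar\psi=\psi/\int\psi$. By \eqref{thin} with $j=2$, we get $G\le Cah\le\eps$ on $B$.

The law $P_t$ is supported by $[0,4T]^d$ and has mass $O(T^{-\tau})$ outside $[0,8]^d$. So $\mathbf T$ holds for $M$ large. The quantities $Z-1$ and $|t_0|$ are as small as we wish when $S_2$ and $n$ are large. We now check $\mathbf G$ for $t=t_0+O(\eps)$.

\emph{Gradient.} The function $F_t$ is uniformly close to the Lipschitz function $\Pi(x)=\prod_jH(x_j)$. For $M$ large, we thus have $|\Pi-c|\le\ell$ on the neighbourhood appearing in $\mathbf G$. At such a point all $H(x_j)$ are at least $c-\ell$, and one of them is at most $(c+\ell)^{1/d}<1$. For that index, $\partial_jF_t\ge\partial_j\Pi/(2Z)\ge1/C$.

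\emph{Hessian.} Only the contribution of $G$ needs attention. We have
$$G(x)=a\,\E\,\Gamma\Big(x_1-c-hW_1,\frac{x_2}{T_2}-2,\dots,\frac{x_d}{T_d}-2\Big),$$
where $\Gamma$ is the distribution function of $(-\sum_{j\ge2}\rho_jW_j,W_2,\dots,W_d)$. For $j\ge2$,
$$\partial_j\Gamma(y)=\bar\psi(y_j)\,\Pbb\Big(-\sum_{i\ne1,j}\rho_iW_i\le y_1+\rho_jy_j,\ \ W_i\le y_i\text{ for }i\ne1,j\Big).$$
With $U=-(y_1+\sum_{j\ge3}\rho_jW_j)/\rho_2$, we also have
$$\partial_1\Gamma(y)=\rho_2^{-1}\,\E\Big[\bar\psi(U)\,1_{\{U\le y_2\}}\prod_{j\ge3}1_{\{W_j\le y_j\}}\Big].$$
Because $d\ge3$, the sums in these two formulas are nonempty, and so they have densities bounded by $CT^\tau$. Hence $\nabla\Gamma$ is $CT^\tau$-Lipschitz, and $\|\nabla^2G\|\le CaT^\tau\le C$. Thus $P_t\in\cP^*$ for $M$ large.

\medskip\noindent\emph{Step 4: the set and its probability.} In both cases, $|\theta\Lambda+G|\le2^d\eps$ on $B$. Let $P_\pm$ correspond to $t=t_0\pm2^{d+1}\eps$. Write $F_\pm$, $L_\pm$ and $p_\pm$ for the associated distribution functions, level sets and probabilities. By \eqref{onB} and the properties of $\Phi$,
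\begin{equation}\label{facts}
0\le F_+-F_-\le C\eps,\qquad B\subset L_+\setminus L_-,\qquad\Big|\frac{\rmd P_+}{\rmd P_-}-1\Big|\le C\eps.
\end{equation}
Moreover, $P_+=P_-$ outside $[0,1]^d$, and $P_\pm(B)=a/Z$.

By \eqref{facts}, the Kullback divergence between $P_+^{\otimes n}$ and $P_-^{\otimes n}$ is at most $Cn\eps^2=C$. Hence
$$\int\min(\rmd P_+^{\otimes n},\rmd P_-^{\otimes n})\ge e^{-C}/2$$
(Tsybakov, 2009, Lemma 2.6). Consequently, if the two losses of every decision add up to at least $\Delta$, then the minimax risk is at least $\Delta e^{-C}/4$.

For every Borel set $\hat L$,
$$P_+(\hat L\sd L_+)+P_-(\hat L\sd L_-)\ge a/Z.$$
Since $L_-\subset L_+$, we also have $p_+-p_-\ge a/Z-C\eps$. As $\eps=o(a)$, the lower bounds on $\cR^L_n$ and $\cR^p_n$ follow.

\medskip\noindent\emph{Step 5: the tail expectation.} Let $\tau>1$. The sets $L_\pm$ contain $\{\prod_jH(x_j)\ge c+\ell\}$, so $p_\pm\ge1/M$ for $M$ large. Let $e_\pm\le C$ be the last coordinates of the two tail expectations. Since $\int_{L_-}(x_d-e_-)\,\rmd P_-=0$,
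\begin{align*}
p_+(e_+-e_-)&=\int_{L_+}(x_d-e_-)\,\rmd P_+=\int_{L_+\setminus L_-}(x_d-e_-)\,\rmd P_-+O(\eps)\\
&\ge(T-e_-)\,a/Z-C\,P_-(N)-C\eps,
\end{align*}
where $N=L_+\setminus(L_-\cup B)\subset\{|F_--c|\le C\eps\}$.

If $\theta=0$, then $e_-\le1+CaT=1+o(1)$, while $T\ge2$. Outside $B$, the law $P_-$ is carried by $[0,1]^d$. Conditionally on this cube, $ZF_-(X)$ is a product of $d$ independent uniform variables, whose density is bounded near $c$. So $P_-(N)=O(\eps)$.

If $\theta=1$, then $T$ grows like a power of $n$, and Proposition \ref{marginstar} gives $P_-(N)\le Ca(\log n)^d=o(aT)$.

In both cases $e_+-e_-\ge aT/C$. The product $aT$ is of order $\eps^{\alpha(1-1/\tau)}$ in the first case and $\eps^{\alpha^*(1-1/\tau)}$ in the second. The two-point bound of Step 4 concludes. $\square$

\proofof{Theorem \ref{copula}}

When the margins are continuous, the law of $F(X)$ depends only on the copula. For the first claim we may thus assume that $P$ has a density $f$ on $[0,1]^d$ with $\|f\|_q\le M$. Let $\lambda(A)\le\eps$. By Lemma \ref{sublevel} and Markov's inequality,
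$$\Pbb(F(X)\in A)\le\int_0^{\eta_0}d\,(\eps/\eta)^{1/d}\,\rmd\eta+\int_{\eta_0}^\infty(M/\eta)^q\,\rmd\eta.$$
For $q<\infty$, take $\eta_0=\eps^{-1/(dq-1)}$. For $q=\infty$, take $\eta_0=M$ and omit the second integral. This gives the bound $C\eps^{\alpha_q}$, and Lemma \ref{plugin} gives the upper bounds on the risks.

For the lower bounds, let $w=(1-c)/2$ and $\eps=n^{-1/2}$. Carry out the construction of Steps 1 and 2 above at the level $c/(1-w)$, with $\theta=0$, $T=S=2$, and $\beta$ replaced by $-1/q$. The computations of $a$ and $G$ remain valid, and
$$a\asymp h^{1-1/q}\asymp\eps^{\alpha_q}.$$
Since $g\le h^{-1/q}$ and $\lambda(B)=O(h)$, the densities of $P_\pm$ are bounded in $L^q$. They are supported by $[0,6]^d$.

Let $P_0'$ be the uniform law on $[0,7]^d\setminus[0,6]^d$, and put $\tilde P_\pm=(1-w)P_\pm+wP_0'$. The marginal densities $\tilde f_j$ of $\tilde P_\pm$ are bounded below on $[0,7]$. If $\tilde f$ is the joint density, the $q$th power of the copula density has integral
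$$\int\tilde f^{\,q}\prod_j\tilde f_j^{\,1-q}\le C.$$
For $q=\infty$, the copula density is bounded for the same reason. So $\tilde P_\pm\in\mathcal C_q$ for $M$ large.

The distribution function of $P_0'$ vanishes on $B$. Hence \eqref{facts} holds for $\tilde P_\pm$ at the level $c$, and Step 4 applies with $(1-w)a$ in place of $a$. $\square$

\bigskip
\noindent\textbf{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armaut, S., Diel, R., Lalo\"e, T. (2022). Depth level set estimation and associated risk measures. \emph{Electron. J. Stat.} 16, 6584--6630.
\item Audibert, J.-Y., Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.
\item von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
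\item Barbe, P., Genest, C., Ghoudi, K., R\'emillard, B. (1996). On Kendall's process. \emph{J. Multivariate Anal.} 58, 197--229.
\item Carbery, A., Christ, M., Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 981--1015.
\item Coblenz, M., Dyckerhoff, R., Grothe, O. (2018). Nonparametric estimation of multivariate quantiles. \emph{Environmetrics} 29, e2488.
\item Cousin, A., Di Bernardino, E. (2014). On multivariate extensions of Conditional-Tail-Expectation. \emph{Insurance Math. Econom.} 55, 272--282.
\item Di Bernardino, E., Lalo\"e, T. (2012). Estimating level sets of a distribution function using a plug-in method: a multidimensional extension. arXiv:1202.2035.
\item Di Bernardino, E., Lalo\"e, T., Maume-Deschamps, V., Prieur, C. (2013). Plug-in estimation of level sets in a non-compact setting with applications in multivariate risk theory. \emph{ESAIM Probab. Stat.} 17, 236--256.
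\item Di Bernardino, E., Lalo\"e, T., Servien, R. (2015). Estimating covariate functions associated to multivariate risks: a level set approach. \emph{Metrika} 78, 497--526.
\item Di Bernardino, E., Prieur, C. (2014). Estimation of multivariate conditional-tail-expectation using Kendall's process. \emph{J. Nonparametr. Stat.} 26, 241--267.
\item Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.
\item Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. \emph{Ann. Statist.} 23, 855--881.
\item Rigollet, P., Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. \emph{Bernoulli} 15, 1154--1178.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W., Wellner, J. A. (2007). Empirical processes indexed by estimated functions. \emph{IMS Lecture Notes Monogr. Ser.} 55, 234--252.
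\end{list}}

\end{document}
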